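\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,enumerate,geometry}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Two-Sided Quaternion Higher-Order Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-sided quaternion higher-order singular value decomposition (TS-QHOSVD) of Ya and Yang
factors a quaternion tensor into a core and unitary matrices, some acting from the left and the
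others from the right. Their main theorem says that the core is (i) ordered in every mode,
(ii) left orthogonal in the first mode and right orthogonal in the last, and (iii) weakly
orthogonal in every mode. This note derives the three properties together from one observation:
a unitary product in another mode preserves either the left or the right Gram matrix of a given
mode, and these two matrices have the same real part. No Kronecker products or transposition
rules are needed. The error bound for the truncated TS-QHOSVD also receives a short proof, which
shows in addition that the squared error is at least half of the tail energy.
\end{abstract}

\section{Introduction}

The higher-order singular value decomposition (HOSVD) \cite{hosvd} brings a real or complex
tensor, by a unitary change of basis in each mode, to a core whose parallel subtensors are
orthogonal and have nonincreasing norms. Its sequential variant \cite{sthosvd} updates the tensor
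after each mode and can reduce the cost of truncation.

Quaternion tensors are a convenient format for color videos and three-dimensional vector fields.
Quaternion matrices have an SVD \cite{zhang}, but two left products in different modes of a
tensor need not commute, and the classical theory does not carry over as it stands. Tucker and CP
models adapted to this obstacle are developed in \cite{flamant}. Hoyos and Kileel \cite{hoyos}
study tensor decompositions over general $*$-algebras; their guarantees for HOSVD require the
algebra to be commutative.

Miao et al.\ \cite{miao} gave a sequential quaternion HOSVD that uses left products only
(L-QHOSVD). Its core is ordered in all modes and orthogonal in the first. Ya and Yang \cite{yy}
then introduced TS-QHOSVD, in which a sweep of left products and a sweep of right products run
independently. Their main result \cite[Theorem 4]{yy} establishes ordering, orthogonality in the
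two outer modes, and weak orthogonality in all modes. They also bound the truncation error
\cite[Theorem 5]{yy}.

The proof in \cite{yy}, the only one of the two-sided theorem that we know of, follows
\cite{miao} in writing the unfoldings of the core through Kronecker products and nested
transposes. Since the transpose of a unitary quaternion matrix need not be unitary, each of the
three properties takes its own calculation. Each is first proved for an intermediate tensor and
then transferred to the core.

This note gives a shorter proof of the full theorem. To each mode we attach a left and a right
Gram matrix. The SVD step in that mode makes one of them diagonal. Every later step preserves one
of the two, and hence their common real part. The three properties are then read off from one
matrix per mode. The only result quoted is the quaternion matrix SVD, which is already needed to
define the algorithm. For the truncated decomposition, we show that the two sweeps are commuting
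orthogonal projections, which bounds the error from above and from below.

Gram matrices are a classical way to view the complex HOSVD. In quantum information they are the
one-body reduced density matrices, which unitary maps on the other parties leave unchanged; see
\cite{choong,oeding}. Our proof adapts that idea to quaternions, where a unitary product is only
guaranteed to preserve one of two Gram matrices. The telescoping of discarded singular values in
Sect.~\ref{sec:error} is the argument of \cite{sthosvd}.

Sect.~\ref{sec:pre} fixes the notation, and Sect.~\ref{sec:ops} describes the mode products and
proves the one lemma we need. The main theorem is proved in Sect.~\ref{sec:main} and the error
bounds in Sect.~\ref{sec:error}. Sect.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
We keep the conventions of \cite{yy}. The quaternions are denoted by $\HH$, matrices by bold
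capitals, and tensors by calligraphic capitals. A bar denotes conjugation and $(\cdot)^H$ the
conjugate transpose, so that $(\mat A\mat B)^H=\mat B^H\mat A^H$. The real part $\Real$ is taken
entrywise. A square matrix $\mat W$ is unitary if $\mat W^H\mat W=\mat W\mat W^H=\mat I$. For
$\ten A\in\HH^{I_1\times\cdots\times I_N}$, the subtensor $\ten A_{i_k=\alpha}$ consists of the
entries with $k$-th index $\alpha$. A mode-$k$ fiber is a vector obtained by fixing all indices
except the $k$-th.

\begin{theorem}[Quaternion SVD \cite{zhang}]
Every $\mat M\in\HH^{I\times J}$ can be written as $\mat M=\mat U\Sigma\mat V^H$, where $\mat U$
and $\mat V$ are unitary and $\Sigma\in\mathbb R^{I\times J}$ is diagonal, with diagonal entries
$\sigma_1\ge\sigma_2\ge\cdots\ge0$.
\end{theorem}

We call $\mat U$ a left and $\mat V$ a right singular matrix of $\mat M$, and put
$\sigma_\alpha=0$ for $\alpha>\min(I,J)$. From $\mat U^H\mat M=\Sigma\mat V^H$ and
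$\mat M\mat V=\mat U\Sigma$ we get
\begin{equation}\label{eq:svd}
(\mat U^H\mat M)(\mat U^H\mat M)^H=\diag(\sigma_1^2,\dots,\sigma_I^2),\qquad
(\mat M\mat V)^H(\mat M\mat V)=\diag(\sigma_1^2,\dots,\sigma_J^2).
\end{equation}

\begin{definition}[Inner products and orthogonality \cite{yy}]
For tensors $\ten A,\ten B$ of equal size, let
\[
\langle\ten A,\ten B\rangle_L=\sum\nolimits_{\iota} a_\iota\bar b_\iota,\qquad
\langle\ten A,\ten B\rangle_R=\sum\nolimits_{\iota}\bar a_\iota b_\iota,
\]
where $\iota$ runs over all multi-indices. The tensors are left, right, or weakly orthogonal
when $\langle\ten A,\ten B\rangle_L$, $\langle\ten A,\ten B\rangle_R$, or
$\Real\langle\ten A,\ten B\rangle_R$, respectively, is zero.
\end{definition}

Both $\Real(a\bar b)$ and $\Real(\bar ab)$ are the dot product of $a$ and $b$ as vectors in
$\mathbb R^4$. Therefore
\begin{equation}\label{eq:real}
\Real\langle\ten A,\ten B\rangle_L=\Real\langle\ten A,\ten B\rangle_R .
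\end{equation}
This is a real Euclidean inner product, and its norm is the Frobenius norm $\|\cdot\|_F$.

\section{Left and Right Products and Gram Matrices}\label{sec:ops}

\subsection{Unfoldings and mode-$k$ products}

\begin{definition}[Unfoldings and products \cite{yy}]
The left unfolding $\mat A^L_{[k]}$ has the mode-$k$ fibers of $\ten A$ as its columns, in a
fixed order. The right unfolding $\mat A^R_{[k]}$ has them as its rows. The left product
$\mat U\times_k^L\ten A$ replaces each mode-$k$ fiber $\mat x$, read as a column, by
$\mat U\mat x$. The right product $\ten A\times_k^R\mat V$ replaces each mode-$k$ fiber $\mat x$,
read as a row, by $\mat x\mat V$.
\end{definition}

Thus the left product turns $\mat A^L_{[k]}$ into $\mat U\mat A^L_{[k]}$, and the right product
turns $\mat A^R_{[k]}$ into $\mat A^R_{[k]}\mat V$. Strings of products are evaluated from the
tensor outward. Consecutive products on the same side and in the same mode combine by matrix
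multiplication. Moreover, the associative law $(ua)v=u(av)$, applied to each entry, gives
\begin{equation}\label{eq:commute}
(\mat U\times_k^L\ten A)\times_l^R\mat V=\mat U\times_k^L(\ten A\times_l^R\mat V),\qquad k\ne l.
\end{equation}

\subsection{Left and right Gram matrices}

\begin{definition}[Gram matrices]
The left and right mode-$k$ Gram matrices of $\ten A$ are
\[
\mat G_k^L(\ten A)=\mat A^L_{[k]}(\mat A^L_{[k]})^H,\qquad
\mat G_k^R(\ten A)=(\mat A^R_{[k]})^H\mat A^R_{[k]}.
\]
\end{definition}

Their $(\alpha,\beta)$ entries are $\langle\ten A_{i_k=\alpha},\ten A_{i_k=\beta}\rangle_L$ and
$\langle\ten A_{i_k=\alpha},\ten A_{i_k=\beta}\rangle_R$. By \eqref{eq:real} the two matrices
have the same real part, which we denote by $\mat G_k(\ten A)$.

\begin{lemma}\label{lem:gram}
Let $l\ne k$ and let $\mat W\in\HH^{I_l\times I_l}$ be unitary. Then
\[
\mat G_k^R(\mat W\times_l^L\ten A)=\mat G_k^R(\ten A),\qquad
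\mat G_k^L(\ten A\times_l^R\mat W)=\mat G_k^L(\ten A).
\]
In particular, both products preserve $\mat G_k$.
\end{lemma}

\begin{proof}
Since $l\ne k$, the subtensors $\ten A_{i_k=\alpha}$ and $\ten A_{i_k=\beta}$ split into
corresponding mode-$l$ fibers $\mat x$ and $\mat y$. Reading these as columns, the
$(\alpha,\beta)$ entry of $\mat G_k^R(\ten A)$ is the sum of the terms $\mat x^H\mat y$, and
$(\mat W\mat x)^H(\mat W\mat y)=\mat x^H\mat y$. Reading them as rows, the $(\alpha,\beta)$ entry
of $\mat G_k^L(\ten A)$ is the sum of the terms $\mat x\mat y^H$, and
$(\mat x\mat W)(\mat y\mat W)^H=\mat x\mat y^H$.
\end{proof}

\section{The Two-Sided Quaternion HOSVD}\label{sec:main}

\subsection{The algorithm}

Let $\ten T\in\HH^{I_1\times\cdots\times I_N}$ and $1\le m\le N$. Starting from
$\ten L_{m+1}=\ten R_m=\ten T$, TS-QHOSVD \cite[Algorithm 3]{yy} performs the two sweeps
\begin{equation}\label{eq:sweeps}
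\ten L_p=\mat U_p^H\times_p^L\ten L_{p+1}\quad(p=m,\dots,1),\qquad
\ten R_q=\ten R_{q-1}\times_q^R\mat V_q\quad(q=m+1,\dots,N).
\end{equation}
Here $\mat U_p$ is any left singular matrix of $(\mat L_{p+1})^L_{[p]}$, and $\mat V_q$ is any
right singular matrix of $(\mat R_{q-1})^R_{[q]}$. Write
$\sigma_1^{(k)}\ge\cdots\ge\sigma_{I_k}^{(k)}$ for the singular values of the unfolding used in
mode $k$. The core is
\begin{equation}\label{eq:core}
\ten S=\mat U_1^H\times_1^L\cdots\mat U_m^H\times_m^L\ten R_N
=\ten L_1\times_{m+1}^R\mat V_{m+1}\cdots\times_N^R\mat V_N ,
\end{equation}
where the two expressions agree by \eqref{eq:commute}. The setting of \cite{yy} is $N=2m$. When
$m=N$ the right sweep is empty and the algorithm is L-QHOSVD.

\subsection{The main theorem}

\begin{theorem}[TS-QHOSVD; {\cite[Theorem 4]{yy}} for $N=2m$]\label{thm:main}
Let $\ten T\in\HH^{I_1\times\cdots\times I_N}$ and $1\le m\le N$, and let the unitary factors and
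the core be given by \eqref{eq:sweeps} and \eqref{eq:core}. Then
\begin{equation}\label{eq:decomp}
\ten T=\mat U_m\times_m^L\cdots\mat U_1\times_1^L\ten S
\times_N^R\mat V_N^H\cdots\times_{m+1}^R\mat V_{m+1}^H ,
\end{equation}
and the following hold.
\begin{enumerate}[i)]
\item Ordering: $\|\ten S_{i_k=\alpha}\|_F=\sigma_\alpha^{(k)}$ for all $k$ and $\alpha$. Hence
$\|\ten S_{i_k=1}\|_F\ge\cdots\ge\|\ten S_{i_k=I_k}\|_F\ge0$.
\item Orthogonality: for $\alpha\ne\beta$,
$\langle\ten S_{i_1=\alpha},\ten S_{i_1=\beta}\rangle_L=0$ and, if $m<N$,
$\langle\ten S_{i_N=\alpha},\ten S_{i_N=\beta}\rangle_R=0$.
\item Weak orthogonality: for all $k$ and $\alpha\ne\beta$,
\[
\Real\langle\ten S_{i_k=\alpha},\ten S_{i_k=\beta}\rangle_L
=\Real\langle\ten S_{i_k=\alpha},\ten S_{i_k=\beta}\rangle_R=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Undoing the unitary products in reverse order takes $\ten S$ to $\ten R_N$ and then to $\ten T$,
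which is \eqref{eq:decomp}. Let
$\mat D_k=\diag\big((\sigma_1^{(k)})^2,\dots,(\sigma_{I_k}^{(k)})^2\big)$. By \eqref{eq:svd},
\[
\mat G_k^L(\ten L_k)=\mat D_k\quad(k\le m),\qquad \mat G_k^R(\ten R_k)=\mat D_k\quad(k>m).
\]
By \eqref{eq:sweeps} and \eqref{eq:core}, $\ten S$ is obtained from $\ten L_k$ (if $k\le m$) or
from $\ten R_k$ (if $k>m$) by unitary products in modes other than $k$. Lemma~\ref{lem:gram}
therefore gives $\mat G_k(\ten S)=\mat D_k$. The diagonal entries of this identity are i), and
the off-diagonal entries are iii).

Finally, \eqref{eq:core} obtains $\ten S$ from $\ten L_1$ by right products only, and from
$\ten R_N$ by left products only. So Lemma~\ref{lem:gram} gives $\mat G_1^L(\ten S)=\mat D_1$
and, if $m<N$, $\mat G_N^R(\ten S)=\mat D_N$. This is ii).
\end{proof}

\begin{remark}
The step in \cite{yy} that passes from $\ten R_N$ to $\ten S$ is an instance of the first
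identity of Lemma~\ref{lem:gram}, derived there from a Kronecker unfolding formula. The saving
here comes from using both identities, one product at a time, together with \eqref{eq:real}.
This also handles the products inside each sweep, which account for the transposition and
conjugation calculations in \cite{yy}. No formula for an unfolding of $\ten S$ is ever needed.
\end{remark}

The proof shows why modes $1$ and $N$ are special: each is the last one treated on its side. In
an inner mode the imaginary part of the Gram matrices need not vanish, as already noted for
L-QHOSVD in \cite{miao}.

\begin{example}
Take $N=4$ and $m=2$, and identify $\HH^{2\times2\times1\times1}$ with the $2\times2$ matrices.
Let
\[
\ten T=\begin{pmatrix}2&\qj\\2\qi&\qk\end{pmatrix},\qquad
\mat U_1=\frac1{\sqrt2}\begin{pmatrix}1&\qi\\\qi&1\end{pmatrix},\qquad\text{so that}\qquad
\mat U_1^H\times_1^L\ten T=\sqrt2\begin{pmatrix}2&\qj\\0&0\end{pmatrix}.
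\]
Since $\mat G_2^L(\ten T)=\diag(8,2)$, we may choose $\mat U_2=\mat I$, then the above
$\mat U_1$, and $\mat V_3=\mat V_4=1$. The core is the last matrix displayed. Its two mode-$2$
subtensors have left inner product $-4\qj$ and right inner product $4\qj$. They are weakly
orthogonal, but neither left nor right orthogonal.
\end{example}

\section{Truncation and Error Bounds}\label{sec:error}

\subsection{The truncated algorithm}

Fix ranks $1\le I_k'\le I_k$. Starting from $\hat{\ten L}_{m+1}=\hat{\ten R}_m=\ten T$, the
truncated TS-QHOSVD of \cite{yy} computes
\[
\hat{\ten L}_p=\hat{\mat U}_p^H\times_p^L\hat{\ten L}_{p+1}\quad(p=m,\dots,1),\qquad
\hat{\ten R}_q=\hat{\ten R}_{q-1}\times_q^R\hat{\mat V}_q\quad(q=m+1,\dots,N).
\]
Here $\hat{\mat U}_p$ consists of the first $I_p'$ columns of a left singular matrix of
$(\hat{\mat L}_{p+1})^L_{[p]}$, and $\hat{\mat V}_q$ of the first $I_q'$ columns of a right
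singular matrix of $(\hat{\mat R}_{q-1})^R_{[q]}$. The core $\hat{\ten S}$ and the approximation
$\hat{\ten T}$ are given by \eqref{eq:core} and by the right-hand side of \eqref{eq:decomp}, with
hats throughout. Let $\hat\sigma_\alpha^{(k)}$ be the singular values of the unfolding used in
mode $k$. The tail energy is $E_L+E_R$, where
\[
E_L=\sum_{k\le m}\ \sum_{\alpha>I_k'}(\hat\sigma_\alpha^{(k)})^2,\qquad
E_R=\sum_{k>m}\ \sum_{\alpha>I_k'}(\hat\sigma_\alpha^{(k)})^2 .
\]

\subsection{Error analysis}

\begin{theorem}[Error bounds]\label{thm:error}
For every $\ten T\in\HH^{I_1\times\cdots\times I_N}$, every $1\le m\le N$ and all ranks
$1\le I_k'\le I_k$, the truncated TS-QHOSVD satisfies
\[
\max(E_L,E_R)\le\|\ten T-\hat{\ten T}\|_F^2\le E_L+E_R .
\]
\end{theorem}

For $N=2m$ the upper bound is \cite[Theorem 5]{yy}. The lower bound shows that it overestimates
the squared error by a factor of at most $2$.

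\begin{proof}
We use the real inner product \eqref{eq:real}. The fiber identities
$(\mat U\mat x)^H\mat y=\mat x^H(\mat U^H\mat y)$ for columns and
$(\mat x\mat V)\mat y^H=\mat x(\mat y\mat V^H)^H$ for rows show that the adjoint of a left or
right product is the same kind of product with the conjugate transposed matrix. On
$\HH^{I_1\times\cdots\times I_N}$ define the real-linear maps
\[
\Phi\ten X=\hat{\mat U}_1^H\times_1^L\cdots\hat{\mat U}_m^H\times_m^L\ten X,\qquad
\Psi\ten X=\ten X\times_{m+1}^R\hat{\mat V}_{m+1}\cdots\times_N^R\hat{\mat V}_N .
\]
Since $\hat{\mat U}_p^H\hat{\mat U}_p=\mat I$ and $\hat{\mat V}_q^H\hat{\mat V}_q=\mat I$, both
$\Phi\Phi^*$ and $\Psi\Psi^*$ are identity maps. Hence $P=\Phi^*\Phi$ and $Q=\Psi^*\Psi$ are
orthogonal projections, with $\|P\ten T\|_F=\|\hat{\ten L}_1\|_F$ and
$\|Q\ten T\|_F=\|\hat{\ten R}_N\|_F$. By \eqref{eq:commute}, $\hat{\ten T}=PQ\ten T=QP\ten T$.

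The step in mode $k$ is a unitary product, which preserves the norm, followed by deletion of the
subtensors with $i_k>I_k'$. By \eqref{eq:svd} it lowers the squared norm by
$\sum_{\alpha>I_k'}(\hat\sigma_\alpha^{(k)})^2$. Summing along each sweep gives
\[
\|\ten T-P\ten T\|_F^2=\|\ten T\|_F^2-\|\hat{\ten L}_1\|_F^2=E_L,\qquad
\|\ten T-Q\ten T\|_F^2=\|\ten T\|_F^2-\|\hat{\ten R}_N\|_F^2=E_R .
\]
The two terms in $\ten T-\hat{\ten T}=(\ten T-P\ten T)+P(\ten T-Q\ten T)$ lie in the kernel and
the range of $P$, respectively. Therefore
\[
\|\ten T-\hat{\ten T}\|_F^2=E_L+\|P(\ten T-Q\ten T)\|_F^2\in[E_L,\,E_L+E_R].
\]
Exchanging $P$ and $Q$ gives $\|\ten T-\hat{\ten T}\|_F^2\ge E_R$.
\end{proof}

\begin{remark}
As pointed out in \cite{yy}, the classical description of $\hat{\ten T}$ by one projection per
mode is not available over $\HH$. The proof above needs only one projection per side. For $m=N$
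we have $E_R=0$, so the error bound for truncated L-QHOSVD \cite[Theorem 6]{yy} holds with
equality, as it does for the real sequential HOSVD \cite{sthosvd}.
\end{remark}

\section{Conclusions}\label{sec:concl}

Left unitary products preserve the right Gram matrices of the other modes, and right unitary
products preserve the left ones. Together with the matrix SVD, this gives the ordering,
orthogonality and weak orthogonality in the theorem of Ya and Yang in a single argument. After
truncation, the two sweeps define commuting orthogonal projections, and the squared error lies
between one half of the tail energy and the whole of it.

\end{document}
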